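# Exact Constrained Feedback Gains Can Require Linearly Many Backward–Forward Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming solves an unconstrained linear-quadratic problem while handing only a fixed number of values from stage to stage. Constrained variants of Differential Dynamic Programming (DDP) try to keep this economy. Closed-loop sequential quadratic programming (SQP) gives it up, and solves a full-horizon problem before computing its gains. We show that the economy cannot be kept in general if the gains are to be exact. Fix a scalar plant with a bounded input and a positive definite cost satisfying one explicit inequality. Suppose a deterministic method finds the first feedback gain, for all nondegenerate choices of the bounds, by sending $T$ real numbers in $r$ passes across the middle of an $N$-step horizon. Then $T+2r\ge N/2-3$, whereas sending the raw data costs $N/2$ numbers. Messages may be any functions definable in an o-minimal structure, which allows arithmetic, comparisons, logarithms and exact local optimization. Such methods therefore need $\Omega(N)$ sweeps in the worst case if their cost-to-go summaries have bounded size. Just across the boundary of the inequality, $O(\log N)$ numbers suffice. For finite precision we allow randomization and arbitrary computation. On two-state, time-varying problems with state constraints, $r$ passes of $s$ bits each cannot guarantee accuracy $N^{-3(r+4)}$ unless $r^3s=\Omega(N)$.

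## I. Introduction

Second-order methods for trajectory optimization repeatedly solve a linear-quadratic (LQ) model of the planning problem. With state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, horizon $N$ and a given $x_0$, the model is

$$
\begin{aligned}
\min_{\mathbf u,\mathbf x}\quad&\sum_{k=0}^{N-1}l_k(x_k,u_k)+l_N(x_N)\\
\text{s.t.}\quad&x_{k+1}=A_kx_k+B_ku_k,\quad \underline u_k\le u_k\le\overline u_k,\quad G_{k+1}x_{k+1}\le g_{k+1},
\end{aligned}\tag{1}
$$

where each $l_k$ is a convex quadratic. Let $\pi_k(x)$ be the optimal input when the problem is restarted at stage $k$ from state $x$. The *sensitivity gain* $K_k$ is the derivative of $\pi_k$ at the optimal state $x_k^*$.

Without inequalities, one backward Riccati pass gives every gain. Each stage receives $O(n^2)$ numbers describing the future, whatever the horizon. This property underlies DDP [2]. A large literature adds constraints while keeping a summary of fixed size, and repeats the passes until they converge [3]–[9].

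Singh, Slotine and Sindhwani [1] observed that the usual backward pass can be ill-posed under constraints. Their closed-loop SQP method first solves (1) over the whole horizon and only then computes gains. They argue that the full-horizon solve is needed, and they name it as a bottleneck. Their argument concerns the classical recursion. It leaves open whether a better-designed summary of the future, refined over a few sweeps, could do the job.

**Contributions:** We answer this question with lower bounds that do not depend on the form of the summary.

- For deterministic methods with tame real-valued messages (Section II), finding one gain takes $\Omega(N)$ numbers in the worst case. This holds for a fixed time-invariant problem with one state, one bounded input and no state constraints (Theorem 1). Sending the raw data is optimal up to two numbers per pass and an additive constant. With fixed-size summaries, $\Omega(N)$ passes are needed (Corollary 1).
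- Within this scalar family we locate a threshold, in terms of a parameter $\theta$. The cost is $O(\log N)$ numbers for $0\le\theta\le1$ and $\Theta(N)$ numbers for $\theta>1$ (Theorems 1 and 2).
- For randomized methods with $s$-bit messages, on two-state problems with state constraints, the guaranteed accuracy grows by only $O(\log N)$ bits per pass during the first $\Omega((N/s)^{1/3})$ passes (Theorem 3).

**Related Work:** Earlier negative results concern the size of explicit policies [10], particular algorithms [12], [13], or communication for low-dimensional linear programs [14], [15]. The last group is the closest, and gives at most logarithmically many passes. Appendix A discusses these results and the sources of the techniques used here.

## II. Sweep Methods

In a *sweep method of width* $s$, each stage starts with only its own data. A pass visits the stages in forward or backward order. Each stage may use anything it has stored, and hands at most $s$ numbers to the next. Global quantities, such as a merit value, step length or barrier parameter, travel with the passes and count toward $s$. A line-search trial is a pass. The estimates of $u_k^*$ and $K_k$ are held at stage $k$.

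For fixed stage dimensions, control-limited, active-set, interior-point and augmented-Lagrangian DDP [3]–[6] have this form with $s=O(1)$. So do Riccati-based interior-point solvers [7]. We assume that the initial guess at a stage carries no information about the other stages' data.

### A. Cutting the Horizon

Let $N=2L$. Call stages $0,\dots,L-1$ the *head* and the remaining stages the *tail*, marked by superscripts $-$ and $+$. We let each half see all of its own data, and charge only for what crosses the cut.

A *protocol* is a sequence of at most $T$ real messages. Message $t$ is

$$m_t=\varphi_t^{\pm}(\text{data of the sender},\,m_1,\dots,m_{t-1}).$$

Earlier messages determine who sends next and when to stop. A *pass* of the protocol is a maximal run of messages from one sender. At the end, the head outputs any function of its data and the messages. Running a width-$s$ sweep method for $r$ passes gives a protocol with at most $r$ passes and $T\le rs$.

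### B. Tame Messages

Some restriction on the $\varphi_t^\pm$ is necessary, because interleaving digits packs any list of reals into one. We call a protocol *tame* if these functions are definable in one o-minimal expansion of the real field [22]. A sweep method is tame if its stage computations are.

One such structure is $\mathbb R_{\mathrm{an},\exp}$ [23]. It contains every function built by finitely many arithmetic operations, comparisons, roots, exponentials and logarithms. It is closed under differentiation and exact minimization. Messages may be discontinuous and arbitrarily expensive to compute. For example, a half may solve its own constrained problem exactly and encode its entire active set in a single message.

## III. Limits of the Constrained Backward Pass

### A. Saturation Folds the State

Fix scalars $A,B,Q,S,R$ with $AB\ne0$ and $\left[\begin{smallmatrix}Q&S\\S&R\end{smallmatrix}\right]\succ0$. For $h\in(0,\infty)^N$, consider

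$$
\begin{aligned}
\min_{\mathbf u,\mathbf x}\quad&\frac12\sum_{k=0}^{N-1}\left(Qx_k^2+2Sx_ku_k+Ru_k^2\right)-x_L\\
\text{s.t.}\quad&x_0=0,\quad x_{k+1}=Ax_k+Bu_k,\quad |u_k|\le h_k .
\end{aligned}\tag{2}
$$

Only the bounds vary, so each half holds $L$ numbers. The solution is unique, and the active constraints are always linearly independent. An instance is *strictly complementary* if every active bound has a positive multiplier. The active set is then locally constant, and the gains come from the Riccati recursion with the saturated inputs frozen.

Define

$$\theta:=\frac{SB}{AR}.$$

At a saturated stage, $K_k=0$ and the closed-loop slope is $A$. At an unsaturated stage, if $P\ge0$ is the curvature of the next cost-to-go, then

$$
K_k=-\frac AB\cdot\frac{\theta R+B^2P}{R+B^2P},\qquad
A+BK_k=A\cdot\frac{(1-\theta)R}{R+B^2P}.\tag{3}
$$

For $\theta>1$ the two closed-loop slopes have opposite signs. The optimal transition can then fold the state axis, so that features of the next cost-to-go appear more than once in the current one.

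### B. Exact Gains

Folding produces many pieces, but counting pieces does not give a lower bound. Only the piece at the optimum matters, and two numbers describe it. We must show that the halves cannot cheaply discover which piece this is. The proof of the following theorem is in Appendix C.

**Theorem 1.** *Let $\theta>1$ and $0\le k<L$. Consider a tame protocol for (2) that uses at most $T$ messages and $r$ passes, where*

$$T+2r<L-k-3 .$$

*Then there are two strictly complementary instances, with the same head data and the same messages, such that*

$$u_k^*=0,\ \ |K_k|>|A/B|\quad\text{in the first},\qquad |u_k^*|=h_k,\ \ K_k=0\quad\text{in the second}.$$

Say that a method *resolves the first stage* if it performs one of the following tasks on all strictly complementary instances:

- deciding whether $u_0^*$ is saturated;
- returning $K_0$ with error at most $|A/B|/2$;
- returning $u_0^*$ with error less than $h_0/2$.

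Taking $k=0$, and using $r\le T$ for protocols and $T\le rs$ for sweep methods, gives the following.

**Corollary 1.** *Let $\theta>1$. A tame protocol that resolves the first stage of (2) has $T+2r\ge N/2-3$, and hence $T\ge N/6-1$. A deterministic tame sweep method of width $s$ that does so needs at least*

$$\frac{N/2-3}{s+2}$$

*passes in the worst case.*

At fixed width this means $\Omega(N^2)$ stage visits, compared with $O(N)$ without constraints. The next theorem, proved in Appendix D, shows that both the linear order and the condition $\theta>1$ are sharp.

**Theorem 2.** *There is a semialgebraic protocol for (2) after which the head knows its optimal inputs and, on strictly complementary instances, its gains. It uses*

1. *$T=N/2$ messages and one pass, for any $\theta$;*
2. *$T\le3\lceil\log_2(N+1)\rceil+2$ messages, if $0\le\theta\le1$.*

**Remark 1.** The difficulty lies in finding the active set. Once it is known, an equality-constrained Riccati recursion [11] gives the gains with summaries of fixed size. Theorem 1 thus supports the ordering in [1]: in general, exact gains require an exchange comparable to the full-horizon data.

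### C. Finite Precision

In the instances behind Theorem 1, the bounds shrink geometrically away from the cut, at a ratio that depends on the protocol. The theorem therefore gives no convergence rate in terms of absolute error. For that we count bits and use a second family of problems.

A *bit protocol* is defined as in Section II-A, with each message a single bit. The message functions are now arbitrary and may use shared randomness.

Let $\mathcal C_N$ be the class of problems (1) with $n=2$, $m=1$, inputs in $[0,1]$, at most two state constraints per stage, linear costs, and dyadic coefficients of absolute value at most $2$. We also require a feasible trajectory on which every inequality has slack at least $1/4$.

Let $\Phi(y)$ be the optimal cost when the first coordinate of $x_L$ is fixed to $y$. An output $y$ is *$\delta$-accurate* if $\Phi(y)\le\min\Phi+\delta$. Any feasible trajectory with cost within $\delta$ of the optimum supplies such a $y$.

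**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $r\ge1$, let $N\ge32(r+4)$ be even, and let $\delta=N^{-3(r+4)}$. Suppose a randomized bit protocol uses at most $r$ passes and $T$ bits, and is $\delta$-accurate with probability at least $2/3$ on every problem in $\mathcal C_N$. Then*

$$T+2\ge cN/r^2 .$$

*The hard instances have coefficients of $O(r\log N)$ bits and differ only in their costs.*

The proof is in Appendix E.

**Remark 2.** With $s$ bits per pass, Theorem 3 says that guaranteeing accuracy $\delta$ takes at least

$$\min\left\{\frac{\log(1/\delta)}{3\log N}-4,\ \ c'(N/s)^{1/3}\right\}$$

passes, for an absolute $c'>0$. This is compatible with quadratic convergence close to a fixed nondegenerate solution. It limits how soon that phase can be guaranteed to begin.

## IV. Examples

### A. A Stable, Well-Conditioned Regulator

Take $x_{k+1}=\frac12x_k+u_k$ with stage cost $\frac12\left(x_k^2+(x_k+u_k)^2\right)$. Then $\theta=2$. Since $\|\mathbf x\|\le2\|\mathbf u\|$, the Hessian with respect to $\mathbf u$ has eigenvalues in $[\frac12,13]$ for every $N$. The hard instances can be taken with all $h_k\le\frac12$. Neither instability nor an ill-conditioned Hessian is needed for Corollary 1.

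In these instances the head touches only its upper bounds and the tail only its lower bounds. The boxes can therefore be widened to $[h_k-2,h_k]$ in the head and $[-h_k,2-h_k]$ in the tail. These are the perturbation constraints that a fixed limit $|u|\le1$ induces at a nearly saturated SQP iterate.

The cross term can be removed with a second state $\tilde x_{k+1}=\frac54x_k+\frac45u_k$, $\tilde x_0=0$. The same objective then has stage cost $\frac12\left(\frac7{16}x_k^2+\tilde x_k^2+\frac9{25}u_k^2\right)$ and terminal cost $\frac12\tilde x_N^2$.

### B. An Integrator in a Corridor

Take $x_{k+1}=x_k+a_k$ with stage cost $\frac12(x_k^2+a_k^2)$ and the linear term of (2). Require the position halfway through each sampling interval to stay in a corridor: $|x_k+a_k/2|\le h_k$.

With $u_k=x_k+a_k/2$, this is (2) with $(A,B,Q,S,R)=(-1,2,5,-4,4)$. Again $\theta=2$. Deciding whether the first corridor constraint is active takes $\Omega(N)$ tame sweeps of fixed width.

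## V. Conclusions

An inequality constraint can remove the compression on which dynamic programming relies. For a scalar problem with $\theta>1$, no deterministic tame method obtains exact gains by exchanging asymptotically fewer numbers than the data themselves.

These are worst-case bounds on information flow. They do not bound the arithmetic of a solver that gathers all the data in one place. They also leave room for smoothed gains, such as those in [1], and for inexact solves at moderate accuracy. We have not settled the range $\theta<0$, randomized protocols with real messages, or the number of sweeps needed at inverse-polynomial accuracy.

## References

[1] S. Singh, J.-J. Slotine, V. Sindhwani, "Optimizing trajectories with closed-loop dynamic SQP," arXiv:2109.07081, 2021.

[2] D. Q. Mayne, "A second-order gradient method for determining optimal trajectories of non-linear discrete-time systems," *Int. J. Control*, 1966.

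[3] Y. Tassa, N. Mansard, E. Todorov, "Control-limited differential dynamic programming," *ICRA*, 2014.

[4] Z. Xie, C. K. Liu, K. Hauser, "Differential dynamic programming with nonlinear constraints," *ICRA*, 2017.

[5] A. Pavlov, I. Shames, C. Manzie, "Interior point differential dynamic programming," *IEEE Trans. Control Syst. Technol.*, 2021.

[6] T. Howell, B. Jackson, Z. Manchester, "ALTRO: A fast solver for constrained trajectory optimization," *IROS*, 2019.

[7] C. V. Rao, S. J. Wright, J. B. Rawlings, "Application of interior-point methods to model predictive control," *J. Optim. Theory Appl.*, 1998.

[8] M. Xu, I. Shames, "Global convergence of a line-search filter differential dynamic programming method," arXiv:2606.01487, 2026.

[9] A. Zaupa, S. Erickson, M. Johansson, "DAOCP: a dual active set solver for optimal control problems," arXiv:2609.33451, 2026.

[10] A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, 2002.

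[11] L. Vanroye, J. De Schutter, W. Decré, "A generalization of the Riccati recursion for equality-constrained linear quadratic optimal control," arXiv:2302.14836, 2023.

[12] V. Klee, G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*, 1972.

[13] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM J. Appl. Algebra Geom.*, 2018.

[14] T. M. Chan, E. Y. Chen, "Multi-pass geometric algorithms," *Discrete Comput. Geom.*, 2007.

[15] S. Assadi, N. Karpov, Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617, 2019.

[16] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, 1980.

[17] Z.-Q. Luo, J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, 1993.

[18] D. Grigoriev, "Probabilistic communication complexity over the reals," arXiv:0710.2732, 2007.

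[19] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, M. Mahajan, "Tight lower bounds for algebraic communication and applications," arXiv:2609.17082, 2026.

[20] N. Nisan, A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[21] X. Mao, G. Yang, J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," arXiv:2411.10996, 2024.

[22] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[23] L. van den Dries, A. Macintyre, D. Marker, "The elementary theory of restricted analytic fields with exponentiation," *Ann. of Math.*, 1994.

[24] B. Gärtner, C. Helbling, Y. Ota, T. Takahashi, "Large shadows from sparse inequalities," arXiv preprint, 2013.

[25] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

## Appendix A. Related Work

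The optimal policy of a constrained LQ problem is piecewise affine, and the number of candidate active sets is exponential [10]. This does not limit a method that seeks only the piece at the optimum. The exponential examples for the simplex method [12] and for log-barrier path following [13] apply to those algorithms. Our bounds are smaller, but they hold for every method in the stated models.

Chan and Chen [14] proved pass–space trade-offs for planar linear programs in a decision-tree model. Assadi, Karpov and Zhang [15] showed that two parties sharing $N$ planar constraints need $\Omega(N^{1/(2r)})$ communication in $r$ rounds. Their proof uses the intersection of two monotone curves with structure at nested scales, and we use the same picture. Their bound becomes trivial once $r$ reaches order $\log N$. In our instances the dynamics copy each scale into exponentially many places, so the number of scales can be polynomial or even linear in $N$.

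Communication with real messages was studied by Abelson [16] and developed in [17]–[19]. The classical bounds come from the rank of a matrix of mixed derivatives. Such local arguments cannot prove Theorem 1, because two numbers suffice near any strictly complementary instance. The midpoint state and costate also form a two-number certificate of optimality. Our proof instead chooses the active set in response to the messages.

Lemmas 1 and 2 below are elementary consequences of standard o-minimal geometry [22]. Appendix E uses a tent-map chain of the kind found in [12], [24], [25], together with the pointer-chasing bound of [21], which builds on [20].

## Appendix B. Tame Geometry Preliminaries

"Definable" refers to the fixed o-minimal structure. A definable family is one that is jointly definable in its argument and a finite-dimensional parameter. Cubes are closed and axis-parallel. We use three facts from [22, Chs. 3, 6, 7].

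- *Uniform finiteness.* In a definable family of subsets of $\mathbb R$, the number of boundary points is finite and uniformly bounded.
- *Generic smoothness.* A definable function on a cube is $C^1$ on a dense open subset.
- *Definable choice.* A point can be selected definably from each nonempty member of a definable family.

**Lemma 1.** *For every definable family of colorings of $[0,1]^d$ by a fixed finite set of colors, there is $c>0$ such that each coloring has a monochromatic cube of side $c$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. By uniform finiteness, there is an integer $e$ such that every coloring, on every line in the last coordinate direction, is locally constant outside at most $e$ points. Fix $e+1$ disjoint closed subintervals of $[0,1]$ of length $1/(2e+2)$. On each line, one of them is monochromatic.

Color a point of $[0,1]^{d-1}$ by the index of the first such interval above it, together with that interval's color. This is again a definable family of finite colorings. By induction it has monochromatic cubes of some side $c'$. Take $c=\min\{c',1/(2e+2)\}$. ∎

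Call $X\subseteq\mathbb R^L$ *$\sigma$-wide on* $F\subseteq\{1,\dots,L\}$ if its projection onto the coordinates in $F$ contains a cube of side $\sigma$. For $F=\emptyset$ this means that $X$ is nonempty. Wideness passes to subsets of $F$. If some coordinates in $F$ are fixed to values allowed by the cube, the resulting set is $\sigma$-wide on the others.

The next lemma says that one real message costs one coordinate.

**Lemma 2.** *Let $\varphi_\omega:X_\omega\to\mathbb R$ be a definable family of functions, with $X_\omega\subseteq\mathbb R^L$. There is $c\in(0,1]$ such that the following holds for all $\omega$, all $\sigma>0$ and all nonempty $F$. If $X_\omega$ is $\sigma$-wide on $F$, then some level set of $\varphi_\omega$ is $c\sigma$-wide on $F\setminus\{j\}$ for some $j\in F$.*

*Proof.* There are finitely many $F$, so fix one and let $d=|F|$. Add the corner and side of the cube to the parameters. Rescale the cube to $[0,1]^d$, definably choose a point of $X_\omega$ above each of its points, and apply $\varphi_\omega$. This gives a definable family of functions $f:[0,1]^d\to\mathbb R$.

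Give $z$ the color $0$ unless it is an interior point near which $f$ is $C^1$. Otherwise give it the color $(j,\operatorname{sign}\partial_jf(z))$, where $j$ is the least index maximizing $|\partial_jf(z)|$. Lemma 1 yields a monochromatic cube whose side $c_0$ does not depend on the parameters. By generic smoothness its color is not $0$. Let $j$ be the index in its color and $z^\circ$ its center.

Take any $v$ with $v_j=0$ and $\|v\|_\infty\le c_0/(2d)$. Throughout the cube,

$$|\nabla f\cdot v|\le\tfrac{c_0}2|\partial_jf|,$$

and $\partial_jf$ has constant sign. Hence $f$ is nondecreasing along one of the two segments from $z^\circ$ to $z^\circ+v\pm\frac{c_0}2e_j$, and nonincreasing along the other. By the intermediate value theorem, $f$ equals $f(z^\circ)$ somewhere between their endpoints. So this level set is $(c_0/d)$-wide on the coordinates other than $j$. Undoing the rescaling proves the lemma. ∎

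## Appendix C. The Lower Bound for Exact Gains

### A. Outward Coordinates

Number the stages outward from the cut. *Level* $i\in\{1,\dots,L\}$ is stage $L-i$ of the head and stage $L+i-1$ of the tail. Let $b_i^\pm$ be the bound at level $i$, and put $y_i^\pm=x_{L\pm i}$. We omit the superscript while treating one half.

After eliminating the input, level $i$ has the positive definite cost

$$\tfrac12\left(\alpha y_{i-1}^2+2\beta y_{i-1}y_i+\alpha'y_i^2\right),\qquad\beta=\frac{SB-RA}{B^2},$$

and the constraint $|v_i|\le b_i$, where $v_i=py_{i-1}+qy_i$ is the input up to sign. In the head $(p,q)=\pm(1,-A)/B$, and in the tail $(p,q)=\pm(-A,1)/B$. Choose each sign so that $p>0$. In both halves,

$$\beta pq=-\frac{A^2R(\theta-1)}{B^4}<0.$$

Put $\varrho=-p/q$ and $\kappa=\alpha+\beta\varrho$. Then $\beta\varrho>0$ and $\kappa>0$.

Let $\mu_i$ be the multiplier of $v_i\le b_i$. Stationarity in $y_1,\dots,y_L$ is expressed by costates $\lambda_i$ with $\lambda_L=0$ and

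$$
\lambda_{i-1}=\alpha y_{i-1}+\beta y_i+p\mu_i,\qquad
-\lambda_i=\beta y_{i-1}+\alpha'y_i+q\mu_i.\tag{4}
$$

Given $I\subseteq\{1,\dots,L\}$, impose $y_L=0$, $v_i=b_i$ for $i\in I$, and $\mu_i=0$ for $i\notin I$. Since $\beta,p,q$ are nonzero, (4) then determines all variables from the outer end inward. With $\zeta_i=(y_i,\lambda_i)$ and $\zeta_L=0$,

$$
\zeta_{i-1}=\begin{cases}M_0\zeta_i,&i\notin I,\\ M_1\zeta_i+b_iw,&i\in I,\end{cases}
\qquad w=\frac1p(1,\kappa),\tag{5}
$$

for fixed $2\times2$ matrices $M_0$ and $M_1$.

Fix a compact interval $J\subset(0,\infty)$ whose interior contains both numbers $p^\pm/(\kappa^-+\kappa^+)$. In Section IV-A these are $2/7$ and $1/7$. We use only instances of the form

$$b_i^\pm=\varepsilon^{i-1}\xi_i^\pm,\qquad\xi^\pm\in J^L,\qquad 0<\varepsilon<1.$$

Constants in $O(\cdot)$ below depend only on the plant, the cost, $J$ and $L$.

**Lemma 3.** *For all sufficiently small $\varepsilon$, every $I$ and every $\xi\in J^L$:*

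1. *$|v_i|<b_i$ for $i\notin I$, and $\mu_i>0$ for $i\in I$;*
2. *$\zeta_0=\sum_{i\in I}b_iw_i$, where $w_i\in\mathbb R^2$ depends only on $i$ and $I\cap\{1,\dots,i-1\}$;*
3. *if $i<j$ are consecutive elements of $I$, then $w_i$ and $w_j$ are linearly independent.*

*Proof.* By (5), $\zeta_i$ is linear in $b_{i+1},\dots,b_L$, so $\zeta_i=O(\varepsilon^i)$. For $i\notin I$, $v_i$ is linear in $\zeta_i$, and hence is $O(\varepsilon^i)$. For $i\in I$, (4) gives

$$\mu_i=-\frac{\beta}{pq}\,b_i+O(\varepsilon^i).$$

Since $b_i\ge\varepsilon^{i-1}\min J$, part 1 follows. Part 2 follows by expanding (5).

For part 3, first note that $M_0$ and $M_1$ are invertible. Indeed, suppose $\zeta_{i-1}=0$. If $\mu_i=0$, then (4) gives $y_i=0$ and then $\lambda_i=0$. If $v_i=0$, we get $y_i=0$, then $\mu_i=0$, then $\lambda_i=0$. It therefore suffices to show that $w$ and $M_1M_0^{j-i-1}w$ are independent.

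Let $(y,\lambda)$ have $y\ne0$ and slope $\eta=\lambda/y>0$. By (4), its images under $M_0$ and $M_1$ have nonzero first coordinates. Their slopes are, respectively,

$$\alpha-\frac{\beta^2}{\alpha'+\eta}>0,\qquad\alpha+2\beta\varrho+(\alpha'+\eta)\varrho^2>\kappa.$$

Thus $M_1M_0^{j-i-1}w$ has slope greater than $\kappa$, which is the slope of $w$. ∎

### B. Matching the Halves

For a pair of sets $I^-,I^+$, define the mismatch

$$\mathcal E=\left(y_0^--y_0^+,\ \ \lambda_0^-+\lambda_0^+-1\right).$$

If $\mathcal E=0$, the two halves join into a trajectory with $x_0=0$ that is also stationary in $x_L$. By Lemma 3 it satisfies the optimality conditions of (2). It is therefore the unique solution, with active levels exactly $I^-$ and $I^+$, and the instance is strictly complementary.

Lemma 3 gives three further properties.

**(M1)** $\mathcal E$ is affine in the active bounds and does not depend on the others. Adding a level $i$ larger than all elements of $I^\pm$ adds a term of size $O(\varepsilon^{i-1})$ and leaves the other terms unchanged.

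**(M2)** Let $j<j'$ be consecutive active levels of one half. A mismatch of size $O(\varepsilon^{j'})$ can be cancelled by changing $\xi_j$ and $\xi_{j'}$ in that half by $O(\varepsilon)$. Indeed, $b_j$ and $b_{j'}$ need only change by $O(\varepsilon^{j'})$. The constant is uniform because there are finitely many active sets.

**(M3)** If level $1$ is active in both halves, the coefficients of $\xi_1^-$ and $\xi_1^+$ in $\mathcal E$ are $(1,\kappa^-)/p^-$ and $(-1,\kappa^+)/p^+$. These vectors are independent. For $I^-=I^+=\{1\}$, the mismatch vanishes at $\xi_1^\pm=p^\pm/(\kappa^-+\kappa^+)$.

### C. The Adversary

*Proof of Theorem 1.* Let $d=L-k$ be the level of stage $k$, so that $T+2r\le d-4$. We choose the messages one at a time, and occasionally *freeze* a coordinate of $\xi^\pm$ to a chosen value.

Let $X^\pm$ be the set of $\xi^\pm\in J^L$ that agree with the frozen values and produce the messages sent by that half so far. Every pair in $X^-\times X^+$ produces the chosen messages.

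*Choice of constants.* Regard $\varepsilon$, the earlier messages and the frozen values as parameters. There are finitely many orders of senders and finitely many sets of frozen coordinates. So each $X^\pm$, together with its next message function, belongs to one of finitely many definable families. Let $c$ be the least of their constants from Lemma 2. It does not depend on $\varepsilon$.

Now choose $\varepsilon$ so small that Lemma 3 holds, the level-$1$ values chosen below lie in $J$, and every correction from (M2) used below is smaller than $|J|c^T/2$.

*Invariant.* We maintain active sets $I^\pm\subseteq\{1,\dots,d-1\}$ and a set $F\subseteq\{1,\dots,d-1\}$ of unused levels, all larger than every active level. One half is the *holder*, and its two largest active levels $j<j'$ are the *pivots*. After $t$ messages:

- Every active coordinate other than the two pivots is frozen.
- The holder's set is $|J|c^t$-wide on $F\cup\{j,j'\}$, and the other set is $|J|c^t$-wide on $F$. We keep a witnessing cube for each, of at least this side.
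- $\mathcal E=0$ when the pivots take their values at the center of the holder's cube.

*Initialization.* The holder is the half that does not send first, or the tail if no message is sent. Its active set is $\{1,2,3\}$, and the other active set is $\{1\}$. Let $F=\{4,\dots,d-1\}$, so $|F|=d-4$.

Put the two pivots at the center of $J$. They contribute $O(\varepsilon)$ to $\mathcal E$. By (M3), there are values $\xi_1^\pm=p^\pm/(\kappa^-+\kappa^+)+O(\varepsilon)$ that make $\mathcal E=0$. Freeze these two values. The invariant holds, with cubes that are products of copies of $J$.

*A message from the non-holder.* Apply Lemma 2 to the sender's set and $F$. Choose the message that defines the resulting level set, and delete the lost coordinate from $F$. Project the holder's cube accordingly.

The deleted level will never be made active. By (M1), whatever the message reveals about it has no effect on $\mathcal E$. The invariant is preserved, and $|F|$ falls by one.

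*Handover.* Before the holder sends a message, we exchange the roles. Let $i<i'$ be the two smallest elements of $F$. Add them to the non-holder's active set, and evaluate these two coordinates at the center of its cube.

Since $i>j'$, (M1) shows that this creates a mismatch of size $O(\varepsilon^{j'})$. Cancel it using the old pivots, by (M2). By the choice of $\varepsilon$, their new values are allowed by the old holder's cube. Freeze them there. The old holder's set remains wide on $F$, with the same side.

Delete $i$ and $i'$ from $F$, and make them the pivots of the new holder. The invariant is preserved, and $|F|$ falls by two.

*End of the protocol.* If the head is the holder when the protocol stops, perform one more handover. In total there are at most $T$ messages and $r$ handovers. They consume at most $T+2r\le d-4$ elements of $F$, so every step can be carried out.

The tail is now the holder. Fix any $\xi^-\in X^-$. We complete it in two ways.

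1. Choose $\xi^+\in X^+$ with its pivots at the center of the cube. Then $\mathcal E=0$ for the current active sets. No head level $i\ge d$ is active, so $\zeta^-_d=\zeta^-_{d-1}=0$. Hence $u_k^*=0$, and (3) gives $|K_k|>|A/B|$.
2. Add $d$ to $I^-$. Since $d>j'$, this creates a mismatch of size $O(\varepsilon^{j'})$. By (M2), it is cancelled by pivot values allowed by the tail's cube. Choose $\xi^+\in X^+$ with those values. Stage $k$ is now saturated, so $|u_k^*|=h_k$ and $K_k=0$.

Both instances are strictly complementary. They have the same head data and produce the same messages. ∎

## Appendix D. Upper Bounds

*Proof of Theorem 2.* For part 1, the tail sends its $L$ bounds.

For part 2, let $V^+(y)$ be the optimal quadratic cost of the tail from $x_L=y$. The optimal tail inputs are continuous and piecewise affine in $y$ [10]. On an open interval with a fixed saturation pattern, their derivatives are

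$$\frac{du_k}{dy}=K_k\prod_{i=L}^{k-1}(A+BK_i),$$

where each gain is zero or is given by (3). For $0\le\theta\le1$, each $K_k$ is a nonnegative multiple of $-A/B$, and each $A+BK_i$ is a nonnegative multiple of $A$. So each $u_k$ is monotone in $y$, and its saturation status changes at no more than two points. These points, at most $N$ in all, divide the line into intervals on which $V^+$ is quadratic.

Let $V^-(y)$ be the head's optimal cost subject to $x_L=y$, including the term $-y$. It is strictly convex on its domain, which is a compact interval. The optimal state $y^*$ minimizes $V^-+V^+$.

The halves perform a binary search. The tail sends a breakpoint $e$ and a subgradient $\eta$ of $V^+$ at $e$. The head replies with one message saying whether the minimizer $\hat y$ of $V^-(y)+\eta y$ satisfies $\hat y\ge e$. If it does, then every $y<e$ in the domain satisfies

$$V^-(y)+V^+(y)\ge V^-(y)+V^+(e)+\eta(y-e)>V^-(e)+V^+(e),$$

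so $y^*\ge e$. Otherwise $y^*\le e$, by the symmetric argument.

After at most $\lceil\log_2(N+1)\rceil$ such exchanges, both halves know a closed interval that contains $y^*$ and on which $V^+$ is quadratic. The tail sends the linear and quadratic coefficients. The head then computes $y^*$ and its own inputs.

Under strict complementarity the saturation pattern is constant near $y^*$. The transmitted curvature is then the one needed to continue the Riccati recursion through the head. Every operation used is semialgebraic. ∎

## Appendix E. The Lower Bound in Finite Precision

In *$K$-step pointer chasing*, Alice and Bob each hold a map from $\{1,\dots,M\}$ to itself. Starting at $1$, the maps are applied alternately $K$ times, Alice's first. The task is to output the parity of the result.

We use the following result [21, Corollary 1.3]. There is an absolute $c_0>0$ such that any randomized protocol with $K-1$ rounds, in which Alice speaks first and the error probability is at most $1/3$, communicates at least $c_0M/K$ bits.

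*Proof of Theorem 3.* Put $\Lambda=r+4$. Let $W=2^\nu$ be the largest power of two with $4\Lambda W\le N$. Then $\nu\ge3$ and $W>N/(8\Lambda)$. Put $D=\Lambda\nu$, $M=W/2$ and $K=\Lambda-1$.

*Step 1: Encoding the maps.* Identify the pointer $a$ with the even number $2(a-1)\in\{0,\dots,W-1\}$. For $l<\Lambda$, let $f_l$ be Alice's map if $l$ is odd and Bob's if $l$ is even, extended by $0$ on odd arguments. Let $f_\Lambda\equiv0$. The head *owns* the odd $l$ and the tail owns the even $l$. The pointers are $z_1=0$ and $z_{l+1}=f_l(z_l)$, and the answer is determined by $z_\Lambda$.

For $z=\sum_{i<\nu}2^iz^{(i)}$ with $z^{(i)}\in\{0,1\}$, set

$$\Gamma(z)=2z+4\sum_{i<\nu}4^iz^{(i)}.$$

Then $\Gamma(0)=0$ and $0\le\Gamma(z)<2\cdot4^\nu$. Let $\phi_l$ be the continuous function on $[0,1]$ with $\phi_l(0)=0$ whose slope on $(z/W,(z+1)/W)$ is

$$8^{-(l-1)\nu}\,4^{-\nu}\left[2z-4^{-\nu}\Gamma(f_l(z))\right].\tag{6}$$

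The bracket is increasing in $z$ and has absolute value at most $2W$. Hence $\phi_l$ is convex and $|\phi_l'|\le\frac14\,8^{-(l-1)\nu}$.

Let $\tau(t)=\min\{2t,2-2t\}$ and $\gamma=\sum_{j=1}^D4^{-j}$. Each half has variables $t_0=y$ and $t_1,\dots,t_D$, all in $[0,1]$. Its constraints are $t_j\le\tau(t_{j-1})$, and its cost is

$$\gamma t_0-\sum_{j=1}^D8^{-j}t_j+\sum_{l\text{ owned}}\phi_l\big(t_{(l-1)\nu}\big).\tag{7}$$

*Step 2: Realization in $\mathcal C_N$.* Use a state $(t,\tilde t)$, initially zero, and an input $u\in[0,1]$. Primes denote the next state. There are two kinds of stage.

- A *fold* has $t'=u$ and $\tilde t'=t$. It imposes $t'\le\tau(\tilde t')$ in the tail and $\tilde t'\le\tau(t')$ in the head. Each of these is a pair of linear inequalities.
- A *hinge*, with threshold $e\in[0,1]$ and weight $a\ge0$, has $t'=t$ and $\tilde t'=u-t$. It imposes $\tilde t'\ge-e$ and costs $au$. Its optimal cost is $a\max\{t-e,0\}$.

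Each $\phi_l$ is a linear cost plus $W-1$ hinges. The tail visits $t_0,\dots,t_D$. The head chooses $t_D$ in one initial stage with $t'=u$, and then visits the variables in reverse order. Each half needs at most $1+D+\Lambda(W-1)\le2\Lambda W\le L$ stages. Pad it to length $L$ with hinges of weight zero.

The dynamics never read $\tilde t$, so the halves interact only through $y$. Taking every $t_j=\frac12$ and every hinge input equal to $\frac34$ gives slack at least $\frac14$ everywhere. The coefficients are dyadic, have $O(D)=O(r\log N)$ bits, and are at most $2$ in absolute value. Only the costs depend on the maps, and each half's costs depend only on its own map.

*Step 3: The folds are tight.* In one half, let $\psi_j=\phi_l$ if $j=(l-1)\nu$ for an owned $l$, and $\psi_j=0$ otherwise. Define $U_D(t)=-8^{-D}t$ and

$$U_j(t)=-8^{-j}t+\psi_j(t)+U_{j+1}(\tau(t)),\qquad1\le j<D.$$

We claim that $U_j$ is affine between consecutive multiples of $2^{j-D}$, that its slope strictly increases at each interior multiple, and that its slopes lie in $8^{-j}[-2,-\frac14]$.

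The claim holds for $j=D$. Assume it for $j+1$. The slopes of $\psi_j$ and $U_{j+1}\circ\tau$ are at most $\frac14 8^{-j}$ and $\frac12 8^{-j}$ in absolute value, which gives the range. The slope of $U_{j+1}\circ\tau$ jumps from negative to positive at $\frac12$, and it inherits a positive jump at every other interior grid point. Adding the convex function $\psi_j$, whose breakpoints lie on the grid, preserves this. The claim follows.

Each $U_j$ is decreasing, so minimizing (7) from the outer end gives $t_j=\tau^j(y)$. The optimal cost of the half is $\gamma y+\psi_0(y)+U_1(\tau(y))$. Adding the two halves, $\Phi$ is affine on each dyadic cell of length $2^{-D}$, and its slope strictly increases from cell to cell.

*Step 4: The minimizer records the pointers.* Let $d_1,\dots,d_D$ be the first binary digits of a point $y$ inside a cell. Then $\tau^j$ has slope $2^j(-1)^{d_j}$ at $y$. If $d_j=0$, then $\tau^j(y)$ is the fractional part of $2^jy$. The first two terms of (7), summed over both halves, therefore contribute $4\sum_j4^{-j}d_j$ to $\Phi'(y)$.

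Let $C^*$ be the cell whose base-$W$ digits are $z_1,\dots,z_\Lambda$. All of them are even. So inside $C^*$, the variable $t_{(l-1)\nu}$ lies in $(z_l/W,(z_l+1)/W)$ and has slope $2^{(l-1)\nu}$. By (6),

$$\Phi'=\sum_{l=1}^{\Lambda}\left[4^{-l\nu}\Gamma(z_l)-4^{-(l+1)\nu}\Gamma(f_l(z_l))\right]=0\quad\text{inside }C^*,$$

because the sum telescopes, $z_1=0$ and $f_\Lambda\equiv0$. Thus $C^*$ is the set of minimizers.

By (6), (7) and $f_\Lambda\equiv0$, every slope of $\Phi$ is an integer multiple of $4^{-D}$. Hence $|\Phi'|\ge4^{-D}$ on all other cells. Since $\delta=N^{-3\Lambda}<\frac128^{-D}$, a $\delta$-accurate $y$ lies at distance less than $\frac122^{-D}$ from $C^*$. Cells of even index are at least $2^{-D}$ apart, and $C^*$ has even index. So $y$ determines $C^*$, and with it $z_\Lambda$.

*Step 5: Counting.* Alice and Bob simulate the head and the tail. Alice sends a dummy first bit if necessary, and sends the parity at the end. This solves $K$-step pointer chasing with at most $r+2=K-1$ rounds and $T+2$ bits. Therefore

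$$T+2\ \ge\ \frac{c_0M}{K}\ \ge\ \frac{c_0N}{16(r+4)^2}\ \ge\ \frac{c_0}{400}\cdot\frac N{r^2}.\qquad∎$$
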